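# Who Pays for Transfer? Minimax Cross-Market Pricing with an Unknown Lipschitz Demand Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices $K$ concurrent markets for $T$ periods. Mean utilities are linear in $d$ covariates and differ across markets by $s$-sparse preference shifts. The markets share a well-conditioned sub-Gaussian covariate law and an *unknown* noise law with bounded support and bounded density. We determine, up to logarithmic factors, which regrets the markets can be guaranteed simultaneously.

Suppose a pseudometric $H_{jk}\le1$ bounds the distances between coefficient vectors. Then regrets $r_1,\dots,r_K\ge\sqrt{dT}$ are attainable if and only if
$$r_j^3\sum_{k}\min\{T,\ r_k/H_{jk}\}\gtrsim T^3\quad\text{for every }j.$$
In the worst case, then, a target gains from shifted sources only if they give up revenue. For a common bound $H\in[\sqrt{s/T},1]$, with $2\le d\le\sqrt{KT}$ and $1\le s\le\sqrt T$, the minimax regret of the worst-off market is
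$$\tilde\Theta\Big(\sqrt{(d/K+s)T}+\min\big\{T^{2/3},\ T^{2/3}K^{-1/3}+H^{1/4}T^{3/4}K^{-1/4}\big\}\Big).$$
One polynomial-time policy gives all the upper bounds. It receives the budgets $r_k$ and the sparsity $s$, and learns which markets are close.

## 1 Introduction

A firm that sells in many markets would like each market to learn from the others. Zhang, Chen and Yan [1] formalize this as dynamic pricing under cross-market preference shift. For linear utilities they state a target regret of $\tilde O((d/K+s)\log T)$ with $K$ concurrent sources. In their model the valuation noise has a known, regular distribution, so a source produces useful data while pricing well for itself.

When the noise distribution is unknown, the shape of the demand curve must be learned too, and a single market has minimax regret of order $T^{2/3}$ [2, 4, 5]. A shared shape is then an obvious thing to transfer. But a source with different preferences has its optimal price on a different part of the curve. To observe the part that the target needs, it must post prices that are bad for itself. The value of a source therefore depends on how much revenue it may lose.

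**This paper.** We charge every market for its own regret and ask which regret vectors are attainable. A short calculation suggests the answer. Pricing to accuracy $\varepsilon$ takes about $\varepsilon^{-3}$ observations at the target's near-optimal prices, and a source at distance $H$ loses about $H$ on each. Sharing this loss among $K$ markets and equating it with $T\varepsilon$ gives regret $H^{1/4}T^{3/4}K^{-1/4}$.

The difficulty is that observations can be pooled only after each market's utility is known to accuracy $\varepsilon$. The usual estimator posts uniformly random prices and costs at least $\varepsilon^{-2}$ per market. This exceeds $T\varepsilon$ exactly when transfer would improve on $T^{2/3}$. Utilities must instead be learned at near-optimal prices, where they are confounded with the unknown curve.

Our contributions, under Assumptions 1–3 below, are as follows.

**(C1) The regret region.** For every pseudometric bound $H_{jk}\le 1$ on the shifts, we characterize the attainable regret vectors above $\sqrt{dT}$, up to logarithmic factors. For a common bound $H$, the characterization extends down to $\sqrt{(d/K+s)T}$ (Theorem 4).

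**(C2) The minimax value of $K$ markets.** In the parameter range given in the abstract, we find the worst-market regret jointly in $T,K,d,s,H$, up to logarithmic factors (Corollary 5). For fixed $d,s,H$, transfer does not improve the rate until $K\approx T^{1/3}$. It removes the cost of not knowing the curve at $K\approx T$.

**(C3) A policy that learns whom to borrow from.** Its guarantee depends on the true distances between markets, which it is not told (Theorem 1). Randomized comparisons, shared among nearby markets, remove the confounding. This lets each market halve its utility error while posting near-optimal prices.

**Organization.** Section 2 reviews earlier work, Section 3 gives the model, Section 4 the policy and Section 5 the guarantees. All proofs are in the appendices.

## 2 Related Work

**Single-market contextual pricing.** Known log-concave noise permits logarithmic regret [3]. For unknown demand, Kleinberg and Leighton [2] prove a $T^{2/3}$ lower bound, and Xu and Wang [4] extend it to Lipschitz noise. The exponent is attained for Lipschitz noise in [5], and for arbitrary bounded noise with stochastic covariates in [6]. Smoother noise is treated in [7, 8, 9].

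**Transfer for pricing.** The closest model is that of [1]. Like [10, 11, 12], it takes the form of the demand curve as known. Wang et al. [13] allow nonparametric demand, but their source is an offline sample with the same reward function. None of these works trades source regret against target regret.

**Sharing exploration in bandits.** The unequal burden of exploration is studied in [14, 15], and a Pareto frontier across arms in [17]. The closest work is by Blanchard and Goyal [16], who minimize the largest regret among groups with overlapping finite arm sets. They already let a group explore in inverse proportion to its cost of doing so. In their model an arm has the same mean for every group, so observations can be pooled directly. Here the correspondence between prices in different markets is unknown, and we characterize unequal regret vectors as well.

**Borrowed techniques.** The uniform-price estimator appears in [5, 7]. Our confidence band uses the elimination rule of [5], a form of cross-learning [18]. Our aggregation step adapts the robust centering and shrinkage of [19, 20]. The first lower bound perturbs an equal-revenue curve, as in [2]. Inequality (10) is the sub-Gaussian form of Chang's lemma [21].

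**Positioning.** To our knowledge, the regret region, the $T^{3/4}K^{-1/4}$ rate and the procedure that aligns markets within their budgets are new.

## 3 Problem Formulation

Index the markets by $k\in[K]$. Any of them can be regarded as the target. In period $t\in[T]$, a customer with covariates $x_t^{(k)}\in\mathbb R^d$ arrives in market $k$ with valuation
$$v_t^{(k)}=x_t^{(k)}\cdot\beta_k+\zeta_t^{(k)}.$$
The seller sees the covariates, posts prices $p_t^{(k)}\ge0$, and then observes $y_t^{(k)}=\mathbf 1\{v_t^{(k)}\ge p_t^{(k)}\}$. A policy may be randomized and may use the past of all markets. Write $u_k(x)=x\cdot\beta_k$ and $S(z)=\mathbb P(\zeta\ge z)$.

**Assumption 1 (Unknown noise).** The noises are i.i.d. across periods and markets, independent of the covariates, centered, and supported on $[-1,1]$. The unknown function $S$ is $L$-Lipschitz.

**Assumption 2 (Homogeneous covariates).** All covariates are i.i.d. from an unknown law. It satisfies $\mathbb E\exp((x\cdot a)^2/\sigma^2)\le2$ for every unit vector $a$, and $\Sigma=\mathbb E[xx^\top]\succeq C_{\min}I$.

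**Assumption 3 (Bounded utilities, sparse shifts).** Almost surely $u_k(x)\in[1,2]$ for all $k$. Some $\beta^\circ$ satisfies $\|\beta_k-\beta^\circ\|_0\le s$ for all $k$, where $1\le s\le d$.

The shifts may have different supports, and $s=d$ imposes no sparsity. Revenue need not be concave or unimodal. The seller knows $T,s,L,\sigma,C_{\min}$. We take $L\ge10$, $\sigma\ge3$ and $0<C_{\min}\le1$, which only enlarges the model.

**Optimal policy and regret.** Call $z=p-u$ the *offset* of price $p$ at utility $u$. Put
$$R(u)=\max_z\,(u+z)S(z),\qquad G(u,z)=R(u)-(u+z)S(z).$$
The regret of market $k$ is
$$\mathrm{Reg}_k=\mathbb E\sum_{t\le T}G\big(u_k(x_t^{(k)}),\,p_t^{(k)}-u_k(x_t^{(k)})\big).$$

**Similarity characterization.** Let $h_{jk}=\|\beta_j-\beta_k\|_2$. For a pseudometric $\mathbf H=(H_{jk})$ on $[K]$ with entries at most $1$, let $\mathcal P(\mathbf H)$ be the set of instances that satisfy Assumptions 1–3 and have $h_{jk}\le H_{jk}$. We say that $\mathbf H$ has *common radius* $H$ if $H_{jk}=H$ for all $j\ne k$.

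A positive vector $r$ is *attainable* if one policy has $\mathrm{Reg}_k\le r_k$ for every $k$ and every instance in $\mathcal P(\mathbf H)$.

Constants $C,c>0$ depend only on $L,\sigma,C_{\min}$. We set $D=d/K+s$. Let $\Lambda$ be the smallest power of two above $C_0\log(2KTd)$, where $C_0$ is a sufficiently large constant. The notation $\tilde O,\tilde\Theta$ hides constants and powers of $\Lambda$.

## 4 Budgeted Cross-Market Pricing Algorithms

The policy receives budgets $r_1,\dots,r_K>0$. It works in episodes of length $t=1,2,4,\dots$ and learns afresh in each. An episode is cut into blocks of $b=\lfloor t/\Lambda^3\rfloor$ periods and passes through accuracy levels $\varepsilon=\Lambda^{-4},\Lambda^{-4}/2,\dots$. At each level, *donor* markets explore on behalf of nearby *client* markets. A market can play both roles.

When no instruction applies to a customer, the market uses its *default rule*. This is the last pricing rule it stored in the previous episode, or price $1$ if there is none. All prices are clipped to $[0,3]$, which almost surely preserves the response and cannot lower revenue. Write $\hat u_k(x)=x\cdot\hat\beta_k$.

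**Algorithm 1 (one episode).**

1. *Start.* Let $n_0=\lceil\Lambda^{11}D\rceil$, and stop if $n_0>b$.
   - In the first block, compute the second moment matrix $\hat\Sigma$ from $n_0$ covariates per market.
   - In the second block, each market posts $n_0$ uniform prices on $[0,3]$ and forms $\tilde\beta_k=\hat\Sigma^{-1}\operatorname{avg}(3yx)$.
   - Obtain $(\hat\beta_k)$ from Algorithm 3 with $\lambda=\Lambda/\sqrt{n_0}$. Set $\varepsilon=\Lambda^{-4}$ and $\mathcal A=[K]$.

2. *Form teams.* Let $N=\Lambda^4\varepsilon^{-3}$. For each power of two $\rho\in[\varepsilon,\Lambda]$, set
$$q_k=\min\{b/4,\ r_k/\rho\},\qquad\mathcal B(j)=\{k\in\mathcal A:\|\hat\beta_k-\hat\beta_j\|\le\rho\}.$$
   - Call $j\in\mathcal A$ *$\rho$-funded* if $\sum_{k\in\mathcal B(j)}q_k\ge N$.
   - Choose a maximal set of $\rho$-funded markets whose estimates are pairwise more than $2\rho$ apart.
   - Each chosen market $o$ is the center of a team of radius $\rho$. Its donors are $\mathcal B(o)$, with probability weights $\omega_k\propto q_k$.

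   Each market $k$ that is funded at some radius $\rho$ becomes a client of exactly one team. That team has such a radius $\rho$, and its center satisfies $\|\hat\beta_k-\hat\beta_o\|\le2\rho$. Let $\mathcal A'$ be the set of clients, and stop if it is empty.

3. *Explore.* For each radius in turn, the teams of that radius run Algorithm 2 in parallel. Their donor sets are disjoint.

4. *Realign.* Let $n=\lceil\Lambda^3(d/|\mathcal A'|+s)\varepsilon^{-2}\rceil$, and stop if $n>b$. In the next block, each client $k$ serves $n$ customers using the objects its team built in Algorithm 2. Write $u=\bar u(x)$ and $\tau=\tau_k(x)$.
   - If $u$ is usable, make a probe of type $\tau$ and set $Y=y/\hat a(\tau)-\hat B(u,\tau)+\hat M(u)$.
   - Otherwise post $\pi_k(x)$ and set $Y=0$.

   Form $\tilde\beta_k=\hat\beta_k+\hat\Sigma^{-1}\operatorname{avg}(xY)$. Obtain new estimates by applying Algorithm 3 to the clients, with $\lambda=\Lambda/\sqrt n$. Set $\mathcal A=\mathcal A'$, halve $\varepsilon$, and return to step 2.

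To run a *batch of size $m$*, a team draws $m$ donors independently from $\omega$. In the next block, each donor devotes one customer to the batch for every time it was drawn. These customers are ordered by period and then by market.

**Algorithm 2 (one team).** Put $w=\Lambda^3\varepsilon$, $\gamma=\Lambda^4\rho$ and $\mathcal Z=\varepsilon\mathbb Z\cap[-1,1]$. The *strip* $\bar u(x)$ of a customer is the point of $(1+\rho\mathbb Z)\cap[1,2]$ nearest to $\hat u_o(x)$. The *types* of a strip $u$ are
$$\mathcal U(u)=\{\tau\in\varepsilon\mathbb Z\cap[1,2]:|\tau-u|\le\Lambda\rho\}.$$
Let $\tau_k(x)$ be the element of $\mathcal U(\bar u(x))$ nearest to $\hat u_k(x)$.

1. *Band.* Start from $[S_-(z),S_+(z)]=[0,1]$ on $\mathcal Z$. For the current band define
$$A(u)=\Big\{z\in\mathcal Z:(u+z)S_+(z)\ge\max_{z'\in\mathcal Z}(u+z')S_-(z')-\gamma\Big\},\qquad W(u)=\max_{z\in A(u)}\big(S_+(z)-S_-(z)\big).$$
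   Run batches of sizes $1,2,4,\dots,N$. Donor $k$ posts $\hat u_k(x)+z$, where $z$ is the element of $A(\bar u(x))$ chosen least often so far in the batch. After the batch, if $z$ was used $m_z\ge1$ times with mean response $\bar y_z$, intersect its band with $\bar y_z\pm\Lambda(m_z^{-1/2}+\varepsilon)$.

2. *Prices.* Let $z(\tau)$ maximize $(\tau+z)S_-(z)$ over $\mathcal Z$. Each client stores the rule $\pi_k(x)=\hat u_k(x)+z(\tau_k(x))$.

3. *Probes.* Call a strip $u$ *good* if $W(u)\le\Lambda^2\varepsilon$. Extend $S_-$ outside $[-1,1]$ by the known values of $S$, and put
$$\hat a(\tau)=\frac{S_-(z(\tau)-w)-S_-(z(\tau)+w)}{2w}.$$
   In a *probe of type $\tau$*, market $k$ posts $\hat u_k(x)+z(\tau)+\xi$ with $\xi$ uniform on $[-w,w]$.

4. *Calibration.*
   - Run a batch of size $N$. On a good strip $u$, the donor probes a uniformly random type $\tau\in\mathcal U(u)$. Let $\hat B(u,\tau)$ be the mean of $y/\hat a(\tau)$ over these probes.
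   - Run a batch of size $\varepsilon N$ with uniform prices on $[0,3]$. Let $\hat M(u)$ be the mean of $3y-\operatorname{clip}_{[0,3]}\hat u_k(x)$ over strip $u$.

   Empty means are zero. A strip is *usable* if it is good and was visited in the last batch.

**Algorithm 3 (aggregate and debias).** The input is $(\tilde\beta_k)$ and $\lambda$. In each coordinate $i$, clip the values $\tilde\beta_{k,i}$ to within $4\lambda$ of their median, and average them to get $\bar\beta_i$. Output the point $\hat\beta_{k,i}$ of $[\tilde\beta_{k,i}-\lambda,\tilde\beta_{k,i}+\lambda]$ nearest to $\bar\beta_i$.

**Why calibration works.** To first order, a probe measures the market's utility error plus an unknown term that depends only on the type. The table $\hat B$ measures that term plus the donors' average error, and $\hat M$ measures the donors' average error alone. The record $Y$ therefore isolates the client's error. Only an $\varepsilon$ fraction of the donated customers see uniform prices, so the entries of $\hat M$ can be noisy. That noise averages out in the regression on $x$.

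## 5 Linear Utility with Unknown Noise: Similarity, Transfer, and Guarantee

### 5.1 Upper and lower bounds

For budgets $r$ and the true distances $h_{jk}$, define
$$Q_j(\varepsilon)=\sum_{k}\min\Big\{T,\frac{r_k}{h_{jk}+\varepsilon}\Big\},\qquad\mathcal S(\varepsilon)=\{j:Q_j(\varepsilon)\ge\varepsilon^{-3}\}.$$
The quantity $Q_j(\varepsilon)$ counts the customers that the markets can afford to spend on behalf of market $j$.

**Theorem 1 (Regret upper bound).** Let Assumptions 1–3 hold. Suppose that $\varepsilon_*>0$ satisfies $j\in\mathcal S(\varepsilon_*)$ and $d/|\mathcal S(\varepsilon_*)|+s\le T\varepsilon_*^2$. Then the policy of Section 4 has
$$\mathrm{Reg}_j\le C\Lambda^{12}(r_j+T\varepsilon_*).$$

The policy does not know $\varepsilon_*$ or the distances. Its grids have $O(\sqrt T)$ points, so it uses a number of arithmetic operations polynomial in $T,K,d$.

For the converse, set
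$$\mathcal N_j(r)=\sum_k\min\{T,\ r_k/H_{jk}\},$$
where a term with $H_{jk}=0$ equals $T$.

**Theorem 2 (Lower bound: learning the curve).** If $r$ is attainable on $\mathcal P(\mathbf H)$, then $r_j^3\,\mathcal N_j(r)\ge cT^3$ for every $j$. This holds even if the seller knows all the $\beta_k$.

**Theorem 3 (Lower bound: learning the utilities).** Suppose that $\mathbf H$ has common radius $H$ and
$$2\le d\le\sqrt{KT},\qquad s\le\sqrt T,\qquad\sqrt{s/T}\le H\le1.\tag{1}$$
Then every attainable $r$ has $r_j\ge c\sqrt{DT}$ for every $j$. This holds even if the seller knows $S$.

Theorem 3 does not conflict with the logarithmic rates in [1, 3]. Its revenue curve has a kink, which their regularity conditions exclude.

### 5.2 The regret region

The necessary condition of Theorem 2 is also sufficient, up to logarithmic factors.

**Theorem 4 (Regret region).** Suppose that $r_j^3\,\mathcal N_j(r)\ge T^3$ for every $j$, and that one of the following holds:

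- (a) $\min_kr_k\ge\sqrt{dT}$;
- (b) $\mathbf H$ has a common radius and $\min_kr_k\ge\sqrt{DT}$.

Then $C\Lambda^{12}r$ is attainable on $\mathcal P(\mathbf H)$, by the policy of Section 4 with budgets $r$.

For a common radius satisfying (1), Theorems 2–4 describe the entire region up to logarithmic factors.

**Corollary 5 (Worst-market minimax regret).** For a common radius $H$ satisfying (1),
$$\inf_{\text{policies}}\ \sup_{\mathcal P(\mathbf H)}\ \max_j\mathrm{Reg}_j=\tilde\Theta\Big(\sqrt{DT}+\min\big\{T^{2/3},\ T^{2/3}K^{-1/3}+H^{1/4}T^{3/4}K^{-1/4}\big\}\Big).$$

**Special case: fixed shifts.** For fixed $d\ge2$, $s$ and $H\in(0,1]$, there are three regimes.

| Number of markets | Worst-market regret, up to logarithms |
|---|---|
| $K\le T^{1/3}$ | $T^{2/3}$, as with no transfer |
| $T^{1/3}\le K\le T$ | $T^{3/4}K^{-1/4}$ |
| $K\ge T$ | $\sqrt T$, as with a known curve |

**Special case: one protected target.** Take a common radius $H>0$ and let market $1$ be the target. Every attainable $r$ obeys
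$$r_1^3\Big(T+\frac1H\sum_{k\ge2}r_k\Big)\ge cT^3.$$
By Theorem 4(b), this trade-off is tight up to logarithms when $\sqrt{DT}\le r_1\le r_k\le HT$ for all $k\ge2$. Once the source term dominates, dividing the target's regret by a factor $a$ multiplies the sources' total loss by about $a^3$.

## 6 Conclusion and Future Work

With an unknown demand curve, the preference shift sets the price that a source pays for each observation useful to the target. For linear utilities and Lipschitz noise, these prices determine the attainable regret vectors above the stated parametric floors.

Several questions remain. The logarithmic factors are large, and the policy is meant to establish rates rather than to be deployed as written. The upper bound needs a common covariate law and control of source prices. For a general $\mathbf H$, we do not characterize budgets below $\sqrt{dT}$. The corresponding regions for smooth, strongly concave revenue and for the RKHS utilities of [1] are not treated here.

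## Appendix A. Notation and Conventions

Write $\theta_k=\beta_k-\hat\beta_k$ and $e_k(x)=x\cdot\theta_k$. Posting $\hat u_k(x)+z$ sells with probability $S(z-e_k(x))$. Its regret is at most $\min\{3,\ G(u_k(x),z-e_k(x))\}$.

Assumptions 2 and 3 give
$$\|x\cdot a\|_{L^4}\le C\|a\|,\qquad\|\mathbb E[xf(x)]\|\le\sigma\|f\|_{L^2},\qquad\|\beta_k\|\le C.$$
The constants $C,c$ never depend on $C_0$, so we may take $\Lambda$ larger than any of them.

**The schedule fits.** Every level that is reached has $\varepsilon\ge1/(2\sqrt T)$, and a team exists only if $N\le KT$. Hence the numbers of episodes, levels per episode, radii per level and batches per team are each at most $\Lambda/2$. An episode therefore uses at most $\Lambda^3$ blocks. In a batch, the number of draws of donor $k$ is binomial, with mean at most
$$\omega_kN\le q_k\le b/4.\tag{2}$$
Since $b\ge n_0\ge\Lambda$, this number exceeds $b$ with probability at most $e^{-c\Lambda}$. We analyze each batch as if all its customers were available, and count an overflow as a failure.

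**High probability.** "W.h.p." means with probability at least $1-\mathrm{poly}(KTd\Lambda)\,e^{-c\Lambda}$, conditionally on a past in which no earlier such statement failed. There are polynomially many such statements. For large $C_0$ they all hold with probability at least $1-1/T$, so failures add at most $3$ to each regret. We bound the expected regret of each block on the event that no failure precedes it. An instruction can be undefined only after a failure, and the policy then stops learning for that episode.

## Appendix B. Proof of Theorem 1

We use two propositions, proved in Appendix F.

**Proposition 6 (Costs).** Suppose that $\|\theta_k\|\le\varepsilon$ for all $k\in\mathcal A$ at level $\varepsilon$. Then a donor $k$ incurs expected regret at most $C\Lambda^4r_k$ from the prices prescribed in one run of Algorithm 2. W.h.p., for every client $k$, the expected regret per customer is at most $C\Lambda\varepsilon$ under $\pi_k$, and at most $C\Lambda^3\varepsilon$ in the realignment step.

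**Proposition 7 (Alignment).** W.h.p., at every level $\varepsilon$ that is reached, $\|\theta_k\|\le\varepsilon$ for all $k\in\mathcal A$.

We may assume $\varepsilon_*\le1$. Since $s\ge1$, we also have $\varepsilon_*\ge T^{-1/2}$.

**Choosing the donors.** For $i\in\mathcal S(\varepsilon_*)$, group the terms of $Q_i(\varepsilon_*)$ by the dyadic interval $(\Delta/2,\Delta]$ that contains $h_{ik}+\varepsilon_*$. There are at most $\Lambda/2$ groups. So some $\Delta_i\in[\varepsilon_*,C]$ satisfies
$$\sum_{k\in U_i}\min\{T,r_k/\Delta_i\}\ge\frac{\varepsilon_*^{-3}}{\Lambda},\qquad U_i=\{k:h_{ik}\le\Delta_i\}.\tag{3}$$
Let $U=\bigcup_iU_i$, which contains $\mathcal S(\varepsilon_*)$. For an episode of length $t\le T$, put $\varepsilon(t)=\Lambda^5\varepsilon_*\sqrt{T/t}$.

**Claim.** If $\varepsilon(t)\le\Lambda^{-4}$, then every level $\varepsilon\ge\varepsilon(t)$ is reached, unless the horizon ends first. At each such level all markets of $U$ are clients.

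The episode starts because $t\ge\Lambda^{18}T\varepsilon_*^2\ge\Lambda^{18}D$, which gives $n_0\le b$. Suppose inductively that $U\subseteq\mathcal A$ at a level $\varepsilon\ge\varepsilon(t)$, and take $k\in U_i$.

Let $\rho$ be the smallest power of two that is at least $2\Delta_i+2\varepsilon$. Then $\rho\le\Lambda$ and $\rho\le8\Delta_i\varepsilon/\varepsilon_*$. Proposition 7 gives $U_i\subseteq\mathcal B(k)$. By (3),
$$\sum_{l\in\mathcal B(k)}q_l\ge\frac b{4T}\cdot\frac{\varepsilon_*}{8\varepsilon}\cdot\frac{\varepsilon_*^{-3}}\Lambda\ge\frac{c\,\varepsilon^{-3}}{\Lambda^4}\cdot\frac{t\varepsilon^2}{T\varepsilon_*^2}\ge c\Lambda^6\varepsilon^{-3}\ge N.$$
Thus $k$ is funded, and $U\subseteq\mathcal A'$. Since $|\mathcal A'|\ge|\mathcal S(\varepsilon_*)|$,
$$n\le2\Lambda^3T\varepsilon_*^2/\varepsilon^2\le2\Lambda^{-7}t\le b.\tag{4}$$
The next level is therefore reached with $U\subseteq\mathcal A$. This proves the claim.

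**Summing the regret.** In an episode of length $t\ge2$, market $j$ has four sources of regret.

1. *Default rule.* If $\varepsilon(t/2)\le\Lambda^{-4}$, the claim shows that this rule was stored at a level below $2\varepsilon(t/2)$. It then loses at most $C\Lambda\varepsilon(t/2)$ per customer. Otherwise it loses at most $3\le3\Lambda^4\varepsilon(t/2)$. The total is at most $C\Lambda^9T\varepsilon_*$.
2. *Start.* This costs at most $3n_0\le C\Lambda^{11}T\varepsilon_*$.
3. *Donation.* The market donates to at most one team per level and radius. This costs at most $C\Lambda^6r_j$.
4. *Realignment.* One level costs at most $Cn\Lambda^3\varepsilon$. If $\varepsilon\ge\varepsilon(t)$, this is at most $C\Lambda^6T\varepsilon_*$ by (4). If $\varepsilon<\varepsilon(t)$, then $n\le b$ bounds it by $Ct\varepsilon(t)\le C\Lambda^5T\varepsilon_*$. There are at most $\Lambda$ levels.

The first episode costs at most $3$. Summing over at most $\Lambda$ episodes proves the theorem. ∎

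## Appendix C. Proof of Theorem 2

In both lower bounds, the first covariate equals $1$ and the others are independent random signs. This law satisfies Assumption 2 with $\Sigma=I$ and $\sigma=3$.

**The instances.** Fix $j$. Consider the valuation law with survival function
$$V_0(p)=\begin{cases}1,&p\le1,\\ 1/p,&1\le p\le3/2,\\ \frac43(2-p),&3/2\le p\le2,\\ 0,&p\ge2.\end{cases}$$
We have $pV_0(p)\le1$, with equality on $[1,3/2]$. The mean is $\mu_0=7/6+\log(3/2)\approx1.57$.

Split $[5/4,3/2)$ into $m$ equal half-open intervals $I_1,\dots,I_m$. Let $\psi_i$ be continuous and zero outside $I_i$. Give it slope $1/4$ on the first and last quarters of $I_i$, and slope $-1/4$ in between. Its integral is zero and its maximum is $\eta=1/(64m)$.

On $[5/4,3/2]$ we have $V_0'\le-4/9$. So $V_i=V_0+\psi_i$ is a $2$-Lipschitz survival function with mean $\mu_0$, and its values on $I_i$ lie in $[2/3,4/5]$.

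In instance $i\in\{0,\dots,m\}$, a valuation in market $k$ is a draw from $V_i$ plus $\delta_k=H_{jk}/4$. Thus $\beta_k=(\mu_0+\delta_k,0,\dots,0)$ in every instance. The triangle inequality gives $h_{kl}\le H_{kl}$, so all these instances lie in $\mathcal P(\mathbf H)$.

**Informative prices are costly.** Call a price $p$ in market $k$ a *visit to $I_i$* if $p-\delta_k\in I_i$. In instance $0$, a visit earns
$$1+\delta_kV_0(p-\delta_k)\le1+\tfrac45\delta_k,$$
whereas the price $1+\delta_k$ earns $1+\delta_k$. Each visit therefore costs market $k$ at least $H_{jk}/20$. Summing over markets, the expected number of visits in instance $0$ is at most $20\mathcal N_j(r)$.

By Markov's inequality, some interval $I_i$ satisfies two bounds in instance $0$. It receives at most $60\mathcal N_j(r)/m$ expected visits in total, and at most $3T/m$ from market $j$.

**Change of measure.** Instances $0$ and $i$ differ only at visits to $I_i$. Each such visit contributes Kullback–Leibler divergence at most $\eta^2/(\frac45\cdot\frac15)\le7\eta^2$. By the chain rule,
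$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le420\,\eta^2\mathcal N_j(r)/m\le\mathcal N_j(r)/(9m^3).$$
Take $m=\lceil12\,\mathcal N_j(r)^{1/3}\rceil$. Pinsker's inequality bounds the total variation distance by $1/4$. So in instance $i$, market $j$ visits $I_i$ at most $T/2$ times in expectation.

In instance $i$, the optimal revenue of market $j$ is at least $1+\eta$, and every price outside $I_i$ earns at most $1$. Hence
$$r_j\ge\eta T/2\ge cT\,\mathcal N_j(r)^{-1/3}.\qquad∎$$

## Appendix D. Proof of Theorem 3

**A curve with a kink.** Let $V(p)=\cos^2\psi(p)$, where
$$\psi(p)=\begin{cases}0,&p\le1,\\ (p-1)/5,&1\le p\le3/2,\\ \min\{\pi/2,\ 0.1+10(p-3/2)\},&p\ge3/2.\end{cases}$$
This is a $10$-Lipschitz survival function. Its law is supported in $[1,1.65]$ and has mean $\mu_1\in[1.49,1.65]$.

Shift valuations by $\delta$ with $|\delta|\le1/4$. The price $p+\delta$ then earns $(p+\delta)V(p)$. For $p<3/2$, the derivative in $p$ is at least $0.9$. For $p>3/2$, as long as $V(p)>0$, it equals
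$$\cos\psi\,\big(\cos\psi-20(p+\delta)\sin\psi\big)\le-\cos\psi.$$
A posted price $p$ therefore has regret at least $c\min\{|p-3/2-\delta|,1\}$.

**Two families.** Let $\theta$ have entries $\pm\alpha$ on $\ell$ fixed sign coordinates and zeros elsewhere, where $\alpha=1/(40\sqrt n)$. Put $\beta^*=(\mu_1,0,\dots,0)$.

- *Shared family.* All markets have coefficient $\beta^*+\theta$. Take $\ell=d-1$ and $n=KT$.
- *Private family.* Market $j$ has coefficient $\beta^*+\theta$ and the others have $\beta^*$. Take $\ell=\min\{s,d-1\}$ and $n=T$.

By (1), $|x\cdot\theta|\le1/4$, and both families lie in $\mathcal P(\mathbf H)$. In each family, $n$ responses have conditional laws that depend on $\theta$.

The Hellinger affinity of two Bernoulli laws with means $\cos^2\psi$ and $\cos^2\psi'$ is $\cos(\psi-\psi')$. Flipping one sign of $\theta$ changes $\psi$ by at most $20\alpha$, at any price. By induction over the responses, the laws of the whole history have affinity at least $(1-200\alpha^2)^n\ge7/8$. Their total variation distance is thus at most $1/2$.

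Assouad's lemma [23, Theorem 2.12] says that if neighboring vertices of $\{\pm1\}^\ell$ are within total variation $\nu$, then every estimator has expected Hamming error at least $\ell(1-\nu)/2$ under the uniform prior. Here this is at least $\ell/4$.

**From prices to estimates.** Fix a period, the past, the other markets' current covariates and the policy's randomness. The price in market $j$ is then a function $p(x)$. Let $f(x)$ be $p(x)-3/2$ clipped to $[-1/4,1/4]$. The regret in this period is at least $c\|f-x\cdot\theta\|_{L^1}$.

Let $\hat\theta$ be the vertex that minimizes $\|f-x\cdot\hat\theta\|_{L^1}$. By the triangle and Khintchine inequalities,
$$2\|f-x\cdot\theta\|_{L^1}\ge\|x\cdot(\hat\theta-\theta)\|_{L^1}\ge\frac{\|\hat\theta-\theta\|}{\sqrt2}\ge\frac{\alpha}{\sqrt\ell}\,\mathrm{Ham}(\hat\theta,\theta).$$
Averaging over $\theta$ and summing over periods gives $r_j\ge cT\sqrt{\ell/n}$. The two families yield $c\sqrt{dT/K}$ and $c\sqrt{sT}$. ∎

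## Appendix E. Proof of Theorem 4 and Corollary 5

Put $\varepsilon_k=r_k/T$. The hypothesis reads $\mathcal N_j(r)\ge\varepsilon_j^{-3}$ for all $j$. Note that $Q_j(a\varepsilon)\ge Q_j(\varepsilon)/a$ for $a\ge1$.

**Part (a).** Fix $j$, and let $i$ minimize $\varepsilon_i+H_{ji}$. Then $\varepsilon_i+H_{ji}\le\varepsilon_j$. By the triangle inequality, $\varepsilon_i\le\varepsilon_k+H_{ik}$ for every $k$. Hence
$$\varepsilon_k+H_{jk}+\varepsilon_j\le(\varepsilon_k+H_{ik})+2\varepsilon_j\le\frac{3\varepsilon_j}{\varepsilon_i}(\varepsilon_k+H_{ik}).$$
For $a>0$ and $a'\ge0$, we have $\frac a{a+a'}\le\min\{1,a/a'\}\le\frac{2a}{a+a'}$. Together with $h_{jk}\le H_{jk}$, this gives
$$Q_j(\varepsilon_j)\ge\frac{\varepsilon_i}{6\varepsilon_j}\mathcal N_i(r)\ge\frac1{6\varepsilon_j\varepsilon_i^2}\ge\frac{\varepsilon_j^{-3}}6.$$
So $j\in\mathcal S(3\varepsilon_j)$. Also $d+s\le2d\le T(3\varepsilon_j)^2$. Theorem 1 applies with $\varepsilon_*=3\varepsilon_j$.

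**Part (b).** Let $\varepsilon_0=\min_k\varepsilon_k$. Since $r_k/\varepsilon_0\ge T$ for all $k$, every market $j$ has
$$Q_j(\varepsilon_0)\ge T+\frac12\sum_{k\ne j}\min\{T,r_k/H\}\ge\frac12\Big(T+\sum_k\min\{T,r_k/H\}\Big)\ge\frac{\varepsilon_0^{-3}}2.$$
Hence $\mathcal S(2\varepsilon_0)=[K]$. Since $D\le T\varepsilon_0^2$, Theorem 1 applies with $\varepsilon_*=2\varepsilon_0$. ∎

**Corollary 5.** For equal budgets $r$, the quantity $\mathcal N_j$ lies between $\max\{T,K\min\{T,r/H\}\}$ and twice that value. The inequality $r^3\max\{T,K\min\{T,r/H\}\}\ge T^3$ is equivalent to
$$r\ge\min\Big\{T^{2/3},\ \max\big\{T^{2/3}K^{-1/3},\ (HT^3/K)^{1/4}\big\}\Big\}.$$
Theorems 2 and 3 now give the lower bound, and Theorem 4(b) gives the upper bound. ∎

## Appendix F. Proof of Propositions 6 and 7

The next two lemmas are proved in Appendix G.

**Lemma 8 (Revenue geometry).** Let $u,u'\in[1,2]$ and $z,z'\in\mathbb R$.

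- (i) $|G(u,z)-G(u',z')|\le|u-u'|+(1+3L)|z-z'|$.
- (ii) If $z\in[-1,1]$, $0<w\le1$ and $G(u,z)\le w/2000$, then $S(z)-S(z+w)\ge w/100$.

**Lemma 9 (Aggregation).** Suppose that Algorithm 3 receives $K'$ vectors $\tilde\beta_k=\beta_k'+\nu_k$ such that, for all $k$ and $i$,
$$\|\beta_k'-\beta_k\|\le\eta,\qquad|\nu_{k,i}|\le\lambda,\qquad|\operatorname{avg}_k\nu_{k,i}|\le\lambda/\sqrt{K'}.$$
Then every output satisfies $\|\hat\beta_k-\beta_k\|\le\lambda\sqrt{d/K'}+9\lambda\sqrt s+10\eta$.

### F.1 Proof of Proposition 6

**Strips and types.** Every donor or client $k$ has $\|\beta_k-\hat\beta_o\|\le3\rho$, and
$$|u_k(x)-\bar u(x)|\le|x\cdot(\beta_k-\hat\beta_o)|+\rho.$$
By Assumption 2, $|u_k-\bar u|\le\Lambda\rho-\varepsilon$ outside an event of probability at most $2e^{-c\Lambda^2}\le\varepsilon$. Outside that event, $\mathcal U(\bar u)$ contains a point within $\varepsilon$ of $u_k$, so $|\tau_k-u_k|\le\varepsilon+2|e_k|$. On the event, $|\tau_k-u_k|\le1$. Hence
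$$\mathbb E|u_k-\bar u|\le C\rho,\qquad\mathbb E|u_k-\tau_k|\le C\varepsilon.\tag{5}$$

**The band is valid.** W.h.p. every customer in a batch has $L|e_k(x)|\le\Lambda\varepsilon$. The offsets chosen in a batch do not depend on its responses. Given the donors and covariates, the responses at offset $z$ are therefore independent, with means within $\Lambda\varepsilon$ of $S(z)$. Hoeffding's inequality gives $S_-\le S\le S_+$ on $\mathcal Z$ w.h.p.

**Consequences of validity.** An optimal offset lies in $[-1,1]$. So each $u\in[1,2]$ has a grid point $z_u\in\mathcal Z$ with $G(u,z_u)\le C\varepsilon$. For a strip $u$, an offset $z\in\mathcal Z$ and a type $\tau\in\mathcal U(u)$, we claim
$$\begin{aligned}G(u,z)\le\gamma&\ \Longrightarrow\ z\in A(u),\\ z\in A(u)&\ \Longrightarrow\ G(u,z)\le\gamma+6W(u)+C\varepsilon,\\ G(\tau,z(\tau))&\ \le\ 3W(u)+C\varepsilon.\end{aligned}\tag{6}$$
The first line follows from $S_-\le S\le S_+$ and $u+z\ge0$. For the second, compare $z$ with $z_u\in A(u)$ and use $u+z\le3$. For the third, note that $G(u,z_\tau)\le C\varepsilon+\Lambda\rho\le\gamma$, so $z_\tau\in A(u)$. Then
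$$(\tau+z(\tau))S(z(\tau))\ge(\tau+z_\tau)S_-(z_\tau)\ge R(\tau)-C\varepsilon-3W(u).$$

**The band is narrow on average.** Consider a batch of size $m$, during which the sets $A(u)$ are fixed. Let $f_i(u)=\max_{z\in A(u)}(1+m_z)^{-1/2}$, with the counts taken just before the $i$th customer. These functions decrease in $i$. Since the least used offset is chosen,
$$\sum_{i\le m}f_i(\bar u(x_i))\le2\sum_z\sqrt{m_z}\le2\sqrt{|\mathcal Z|m},$$
where $m_z$ now denotes the final count. By the Azuma–Hoeffding inequality, w.h.p.
$$m\,\mathbb E_xf_{m+1}(\bar u(x))\le\sum_{i\le m}\mathbb E_xf_i(\bar u(x))\le2\sqrt{|\mathcal Z|m}+\sqrt{\Lambda m}\le C\sqrt{m/\varepsilon}.$$
The update shrinks every $A(u)$, so afterwards $W(u)\le4\Lambda(f_{m+1}(u)+\varepsilon)$. Therefore
$$\mathbb E_xW(\bar u(x))\le C\Lambda\big((\varepsilon m)^{-1/2}+\varepsilon\big).\tag{7}$$
After the batch of size $N$, the right side is at most $C\Lambda\varepsilon$.

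**Clients.** By Lemma 8(i), the regret of $\pi_k$ at $x$ is at most
$$G(\tau_k,z(\tau_k))+|u_k-\tau_k|+C|e_k|.$$
By (5)–(7), its mean is at most $C\Lambda\varepsilon$. A probe adds at most $Cw=C\Lambda^3\varepsilon$.

**Donors.** Apply (7) to the preceding batch, or use $W\le1$ in the first batch. With (5) and (6), a customer in the band batch of size $m$ costs at most $C\gamma+C\Lambda(\varepsilon m)^{-1/2}$ on average. So the band step costs donor $k$ at most
$$C\omega_k\big(N\gamma+\Lambda\sqrt{N/\varepsilon}\big)\le C\omega_kN\gamma.$$
A calibration probe costs at most $C(\Lambda^2\varepsilon+\Lambda\rho+w)\le C\gamma$ on average. The uniform prices cost at most $3\omega_k\varepsilon N$ in total. By (2), the sum of all three costs is at most $C\omega_kN\gamma\le Cq_k\Lambda^4\rho\le C\Lambda^4r_k$. ∎

### F.2 Proof of Proposition 7

We argue by induction on the level.

**Start.** For $m\ge d+\Lambda$ i.i.d. vectors satisfying Assumption 2, the empirical second moment matrix obeys $\|\hat\Sigma-\Sigma\|\le C\sqrt{(d+\Lambda)/m}$ with probability at least $1-2e^{-c\Lambda}$ [22, Remark 5.40]. With $m=Kn_0\ge\Lambda^{11}d$, w.h.p.
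$$\|\hat\Sigma^{-1}\|\le C,\qquad\|\hat\Sigma^{-1}\Sigma-I\|\le C\Lambda^{-5}.\tag{8}$$
Valuations lie in $[0,3]$, so a uniform price gives $\mathbb E[3y\mid x]=u_k(x)$. Given $\hat\Sigma$, the estimate $\tilde\beta_k$ thus has bias at most $C\Lambda^{-5}$.

Each coordinate of its fluctuation is an average of $n_0$ independent centered variables with sub-Gaussian norm at most $C$. Different markets are independent. So the hypotheses of Lemma 9 hold w.h.p., and $\|\theta_k\|\le C\Lambda^{-9/2}\le\Lambda^{-4}$.

Now suppose that $\|\theta_k\|\le\varepsilon$ on $\mathcal A$, and fix a team. The conclusions of Appendix F.1 apply to it.

**Step 1: the slope is positive and well estimated.** Let $u$ be a good strip, $\tau\in\mathcal U(u)$ and $z=z(\tau)$. By (6), $G(\tau,z)\le4\Lambda^2\varepsilon\le w/2000$. Lemma 8(ii) gives
$$a(\tau):=\frac{S(z-w)-S(z+w)}{2w}\ge\frac1{200}.$$
Also $G(u,z\pm w)\le4\Lambda^2\varepsilon+\Lambda\rho+Cw\le\gamma$. So each of $z\pm w$ lies in $A(u)$ or outside $[-1,1]$. It follows that
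$$|\hat a(\tau)-a(\tau)|\le\Lambda^2\varepsilon/w=1/\Lambda.$$
In particular $\hat a(\tau)\ge1/400$. All recorded quantities, including $Y$, are therefore bounded by $C$.

**Step 2: linearization.** Let $\phi(z)=\mathbb E_\xi S(z+\xi)$. Then $\phi'(z(\tau))=-a(\tau)$, and $\phi'$ is $(L/w)$-Lipschitz. Put
$$g(\tau)=\phi(z(\tau))/\hat a(\tau),\qquad\kappa(e)=|e|/\Lambda+e^2/w.$$
For a probe on a good strip, and for a uniform price, we get respectively
$$\begin{aligned}\mathbb E[\,y/\hat a(\tau)\mid k,x,\tau]&=g(\tau)+e_k(x)+O(\kappa(e_k(x))),\\ \mathbb E[\,3y-\operatorname{clip}_{[0,3]}\hat u_k(x)\mid k,x]&=e_k(x)+O(\kappa(e_k(x))).\end{aligned}\tag{9}$$
The second line holds because clipping acts only when $|e_k|>1$, and then changes $\hat u_k$ by at most $|e_k|\le e_k^2/w$. For every $k\in\mathcal A$ we have $\|\kappa(e_k)\|_{L^2}\le C\varepsilon/\Lambda$.

Let $B(u,\tau)$ and $M(u)$ be the conditional means of one record entering $\hat B(u,\tau)$ and $\hat M(u)$. Given the strip, the pair (donor, covariates) has the same law in both calibration batches, and it is independent of the probed type. The donors' errors therefore cancel:
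$$B(u,\tau)-M(u)=g(\tau)+O(\bar\kappa(u)),\qquad\bar\kappa(u)=\mathbb E_{l\sim\omega,\,x}[\kappa(e_l(x))\mid\bar u(x)=u].$$
By Jensen's inequality, $\|\bar\kappa(\bar u)\|_{L^2}\le C\varepsilon/\Lambda$.

**Step 3: the error of $\hat B$.** Let $p_u=\mathbb P(\bar u(x)=u)$. For a good strip $u$, each calibration customer falls in the cell $(u,\tau)$ with probability $p_u/|\mathcal U(u)|$. W.h.p.,
$$\big(\hat B(u,\tau)-B(u,\tau)\big)^2\le\frac{C\Lambda|\mathcal U(u)|}{Np_u}.$$
If the expected count is below $\Lambda$, this follows from boundedness. Otherwise it follows from the Chernoff and Hoeffding inequalities.

For $\rho\le1$ there are at most $2/\rho$ strips, each with at most $3\Lambda\rho/\varepsilon$ types. For $\rho>1$ there is one strip, with at most $2/\varepsilon$ types. So $\sum_u|\mathcal U(u)|\le C\Lambda/\varepsilon$, and
$$\sum_{u\text{ good}}p_u\max_{\tau\in\mathcal U(u)}\big(\hat B(u,\tau)-B(u,\tau)\big)^2\le\frac{C\Lambda^2}{\varepsilon N}=\frac{C\varepsilon^2}{\Lambda^2}.$$

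**Step 4: the error of $\hat M$ averages out.** Let $n_u$ count the visits to strip $u$ in the last batch. W.h.p., $n_u\ge\varepsilon Np_u/2$ whenever $\varepsilon Np_u\ge\Lambda$. Hence every visited strip has $n_u\ge\varepsilon Np_u/\Lambda$.

There are at most $2/\varepsilon$ strips, so the unvisited ones have total mass at most $2\Lambda/(\varepsilon^2N)\le1/\Lambda$. Together with (7) and Markov's inequality, this gives
$$\mathbb P(\bar u(x)\text{ is not usable})\le C/\Lambda.$$

Let $\mu_u=\mathbb E[x\mid\bar u(x)=u]$. Apply Jensen's inequality to Assumption 2, in the direction of $\mu_u$, to get $\exp(\|\mu_u\|^2/\sigma^2)\le2/p_u$. Therefore
$$\sum_up_u\|\mu_u\|^2\le\sigma^2\sum_up_u\log(2/p_u)\le\sigma^2\log(4/\varepsilon)\le C\Lambda.\tag{10}$$
Define
$$\Xi=\sum_{u\text{ usable}}p_u\mu_u\big(\hat M(u)-M(u)\big).$$
Condition on the strips of the customers in the last batch. Then $\Xi$ is a sum of independent centered vectors. Strip $u$ contributes $n_u$ of them, each of norm at most $Cp_u\|\mu_u\|/n_u$. By (10), the squares of these bounds sum to at most
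$$C\sum_{u\text{ usable}}\frac{p_u^2\|\mu_u\|^2}{n_u}\le\frac{C\Lambda^2}{\varepsilon N}=\frac{C\varepsilon^2}{\Lambda^2}.$$
So $\mathbb E\|\Xi\|\le C\varepsilon/\Lambda$. McDiarmid's inequality then gives $\|\Xi\|\le C\varepsilon/\sqrt\Lambda$ w.h.p.

**Step 5: the error halves.** Condition on everything before the realignment block, and fix a client $k$. For a customer on a usable strip $u$, with $\tau=\tau_k(x)$, Step 2 gives
$$\mathbb E[Y\mid x]=e_k(x)+(\hat M-M)(u)-(\hat B-B)(u,\tau)+O\big(\kappa(e_k(x))+\bar\kappa(u)\big).$$
By Steps 2 and 3, there is a function $f$ with $\|f\|_{L^2}\le C\varepsilon/\Lambda$ such that
$$\mathbb E[xY]=\Sigma\theta_k-\mathbb E\big[x\,e_k(x)\mathbf 1\{\bar u(x)\text{ not usable}\}\big]+\Xi+\mathbb E[xf(x)].$$
By Hölder's inequality, the second term has norm at most $C\varepsilon\,\mathbb P(\text{not usable})^{1/2}\le C\varepsilon/\sqrt\Lambda$. With Step 4 and (8), we obtain
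$$\|\mathbb E\tilde\beta_k-\beta_k\|\le C\varepsilon/\sqrt\Lambda.$$
Since $|Y|\le C$, each coordinate of the fluctuation of $\tilde\beta_k$ is an average of $n$ independent centered variables with sub-Gaussian norm at most $C$. The clients of all teams are conditionally independent. So Lemma 9 applies w.h.p., with $K'=|\mathcal A'|$ and $\lambda=\Lambda/\sqrt n$. By the choice of $n$, every client's new error is at most $C\varepsilon/\sqrt\Lambda\le\varepsilon/2$. ∎

## Appendix G. Proof of Lemmas

### G.1 Proof of Lemma 8

(i) Both $R(u)$ and $(u+z)S(z)$ are nondecreasing and $1$-Lipschitz in $u$, so their difference is $1$-Lipschitz in $u$. The function $S$ varies only on $[-1,1]$, where $|u+z|\le3$. Hence $(u+z)S(z)$ is $(1+3L)$-Lipschitz in $z$.

(ii) The noise is centered and at most $1$, so $S(-1/2)\ge1/3$. Thus $R=R(u)\ge1/6$. Put $p=u+z$ and $G=G(u,z)$. Then $3\ge p\ge pS(z)=R-G\ge1/7$. Since $(p+w)S(z+w)\le R$,
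$$S(z)-S(z+w)\ge\frac{R-G}p-\frac R{p+w}=\frac{Rw}{p(p+w)}-\frac Gp\ge\frac w{72}-\frac{7w}{2000}\ge\frac w{100}.\qquad∎$$

### G.2 Proof of Lemma 9

Define $\delta_{k,i}=\min\{|\beta'_{k,i}-\beta^\circ_i|,\lambda\}$ and $\bar\delta=\operatorname{avg}_k\delta_k$. By Assumption 3, both $\|\delta_k\|$ and $\|\bar\delta\|$ are at most $\lambda\sqrt s+\eta$.

The interval onto which $\bar\beta_i$ is projected has length $2\lambda$ and contains $\beta'_{k,i}$. Hence
$$|\hat\beta_{k,i}-\beta'_{k,i}|\le\min\{2\lambda,|\bar\beta_i-\beta'_{k,i}|\}\le\min\{2\lambda,|\bar\beta_i-\beta_i^\circ|\}+2\delta_{k,i}.$$
We show that the last minimum is at most $\lambda/\sqrt{K'}+7\bar\delta_i$. This is immediate if $\bar\delta_i\ge\lambda/2$.

Otherwise, more than half of the markets have $\delta_{k,i}<\lambda$. Their values $\tilde\beta_{k,i}$ lie within $2\lambda$ of $\beta_i^\circ$, and so does the median. These values are therefore not clipped. After clipping, all values lie within $6\lambda$ of $\beta_i^\circ$. So for every $k$, the clipped value differs from $\beta_i^\circ+\nu_{k,i}$ by at most $7\delta_{k,i}$. Averaging over $k$ gives the required bound.

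Taking Euclidean norms over the coordinates,
$$\|\hat\beta_k-\beta_k'\|\le\lambda\sqrt{d/K'}+9(\lambda\sqrt s+\eta).$$
Adding $\|\beta_k'-\beta_k\|\le\eta$ completes the proof. ∎
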